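\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\prox}{{\text{\sf Prox}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Lossless proximal extensions of first-order methods\\ via the convex conjugate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pe\~na conjectured that his convex conjugate bound for three classical first-order methods carries over to their proximal versions. This paper shows that for smooth objectives the bound carries over for {\em every} method with fixed coefficients. Each such method has a proximal extension, again with fixed coefficients, that uses the same number of gradients and satisfies the conjectured bound with exactly the same constant. The same is true for bounds on the gradient norm and on the distance to the minimizer. In particular, the best constants attainable by fixed-step methods for unconstrained and for composite minimization coincide.
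\end{abstract}

\section{Introduction}
\label{sec.intro}

A first-order method is usually designed for minimizing a smooth convex function $\phi$. It is later adapted to the composite objective $\phi+\psi$, where $\psi$ is a constraint or regularizer accessed through its proximal map. For the gradient method and Nesterov's accelerated method~\cite{Nest83} the classical guarantees survive this adaptation~\cite{BeckT09}. Pe\~na~\cite{Pena17} derived these guarantees, and that of the subgradient method, from one bound involving the convex conjugate. He also conjectured the form that this bound takes in the presence of $\psi$. Gutman and Pe\~na~\cite{GutmP19} then carried the approach over to the proximal versions of the three methods.

The methods found since then by performance estimation~\cite{DrorT14,TaylHG17} have been much harder to adapt. The optimized gradient method OGM~\cite{KimF16} received an optimal composite counterpart, OptISTA, through a computer-assisted search~\cite{JangDR23}. The optimal strongly convex method ITEM~\cite{TaylD23} received one in 2026~\cite{UpadBDT26}. The closest work to the present paper is that of Bok and Altschuler~\cite{BokA25}, who give a common recipe for extending a method together with its proof. Their recipe has conditions that must be verified for each method. It loses a constant factor in their applications, which include the gradient-norm method OGM-G~\cite{KimF21}.

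This paper shows that an extension always exists and that nothing is lost. The only information needed about the original method is that its coefficients are fixed and that its guarantee is true. The result recovers the rates in~\cite{JangDR23,UpadBDT26} and gives a lossless proximal version of OGM-G, which appears to be new. It also singles out the conjugate bound of~\cite{Pena17}. The usual bound on the optimality gap cannot always be extended with the same constant~\cite{JangDR23}, whereas the conjugate bound can.

The proof reads the multipliers that certify the original guarantee as a flow in a network. The effective conductances of this network determine multipliers for $\psi$, and a matrix completion then produces the extension. The use of interpolation and duality to obtain the flow follows~\cite{Dror17,DrorT14,TaylHG17}, and is close to the work of Grimmer and Wang~\cite{GrimW26} on dual certificates. The completion step is in the spirit of~\cite{GronJSW84} and of the construction of methods from multipliers in~\cite{DrorT20}.

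\medskip

The following notation and facts from convex analysis~\cite{Rock70} are used throughout. For $0\le\sigma<L$ let $\F_{\sigma,L}$ be the class of functions $\phi:\R^n\to\R$, with $n$ arbitrary, such that $\phi-\frac\sigma2\|\cdot\|^2$ is convex and $\nabla\phi$ is $L$-Lipschitz. The conjugate of $h$ is $h^*(z)=\sup_x\{\ip zx-h(x)\}$. A closed proper convex function $h$ belongs to $\F_{0,1}$ if and only if $h^*-\frac12\|\cdot\|^2$ is convex.

Given points $x_i$, vectors $g_i$, and numbers $h_i$, put $\eta_i:=\ip{g_i}{x_i}-h_i-\frac12\|g_i\|^2$ and
\begin{equation}\label{eq.Q}
Q_{ij}:=h_i-h_j-\ip{g_j}{x_i-x_j}-\tfrac12\|g_i-g_j\|^2=\eta_j-\eta_i-\ip{x_i-g_i}{g_j-g_i}.
\end{equation}
Suppose $h_i=h(x_i)$ and $g_i=\nabla h(x_i)$ for some $h\in\F_{0,1}$. Then $h^*-\frac12\|\cdot\|^2$ has value $\eta_i$ and subgradient $x_i-g_i$ at $g_i$, and so $Q_{ij}\ge0$.

Finally, for a closed proper convex function $\psi$ and $\gamma>0$ let
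\[
\prox_\gamma(u):=\argmin_y\left\{\psi(y)+\frac1{2\gamma}\|y-u\|^2\right\}.
\]
Then $y=\prox_\gamma(u)$ if and only if $y=u-\gamma s$ for some $s\in\partial\psi(y)$.

\section{First-order methods for composite convex optimization}
\label{sec.main}

Consider the problem
\[
\min_{x\in\R^n}\ f(x):=\phi(x)+\psi(x),
\]
where $\phi\in\F_{\sigma,L}$ and $\psi:\R^n\to\R\cup\{\infty\}$ is closed, proper, and convex.

Algorithm~\ref{algo.smooth} is the general fixed-step method with $k\ge1$ gradient evaluations for the case $\psi=0$. Algorithm~\ref{algo.prox} is its composite analogue. All coefficients are chosen in advance and do not depend on $n,\phi,\psi$, or $x_0$. Since a repeated point can be deleted, assume that the rows $0,\dots,k$ of the strictly lower triangular matrix $W$ are distinct. Row $0$ is zero.

\begin{algorithm}[ht]
\caption{Fixed-step method}\label{algo.smooth}
\begin{algorithmic}[1]
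\STATE {\bf input:} $x_0\in\R^n$ and $\phi$
\FOR{$i=1,\dots,k$}
\STATE $x_i:=x_0-\sum_{j<i}W_{ij}\nabla\phi(x_j)$
\ENDFOR
\STATE {\bf output:} $\hat x:=x_k$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Fixed-step proximal method with $k$ gradients and $\ell\ge k$ proximal steps}\label{algo.prox}
\begin{algorithmic}[1]
\STATE {\bf input:} $x_0\in\R^n$, $\phi$, and $\psi$
\FOR{$i=1,\dots,\ell$}
\STATE $u_i:=x_0-\sum_{j<\min\{i,k\}}W'_{ij}\nabla\phi(x_j)-\sum_{1\le j<i}V'_{ij}s_j$
\STATE $y_i:=\prox_{\gamma_i}(u_i)$ and $s_i:=(u_i-y_i)/\gamma_i$
\STATE $x_i:=x_0-\sum_{j<\min\{i,k\}}W_{ij}\nabla\phi(x_j)-\sum_{1\le j\le i}V_{ij}s_j$
\ENDFOR
\STATE {\bf output:} $\hat x:=x_\ell$
\end{algorithmic}
\end{algorithm}

Call Algorithm~\ref{algo.prox} an {\em extension} of Algorithm~\ref{algo.smooth} if for $\psi=0$ the two evaluate $\nabla\phi$ at the same points and return the same output. In the next three theorems $\mu>0$ is a constant. A method {\em satisfies} a bound if the bound holds for all $\phi\in\F_{\sigma,L}$, all $x_0$, and, in the case of Algorithm~\ref{algo.prox}, all $\psi$.

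\begin{theorem}\label{thm.value}
Suppose Algorithm~\ref{algo.smooth} satisfies
\begin{equation}\label{eq.value}
\phi(\hat x)\le\max_z\left\{-\phi^*(z)+\min_u\left\{\ip zu+\frac\mu2\|u-x_0\|^2\right\}\right\}.
\end{equation}
Then it has an extension with $\ell=k+1$ and $\hat x=y_\ell$ that satisfies
\begin{equation}\label{eq.value.prox}
f(\hat x)\le\max_z\left\{-\phi^*(z)+\min_u\left\{\psi(u)+\ip zu+\frac\mu2\|u-x_0\|^2\right\}\right\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm.grad}
Suppose Algorithm~\ref{algo.smooth} satisfies $\|\nabla\phi(\hat x)\|^2\le2\mu(\phi(x_0)-\phi(\hat x))$. Then it has an extension with $\ell=k$ and $\hat x=y_k$, so that $\nabla\phi(\hat x)+s_k\in\partial f(\hat x)$, that satisfies
\[
\|\nabla\phi(\hat x)+s_k\|^2\le2\mu\,(f(x_0)-f(\hat x)).
\]
\end{theorem}

\begin{theorem}\label{thm.dist}
Suppose $\sigma>0$ and Algorithm~\ref{algo.smooth} satisfies $\|\hat x-\bar x\|^2\le\mu\|x_0-\bar x\|^2$, where $\bar x$ minimizes $\phi$. Then it has an extension with $\ell=k$ that satisfies the same bound with $\bar x$ the minimizer of $f$.
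\end{theorem}

Inequality~\eqref{eq.value} is the bound in~\cite[Lemma 1]{Pena17}, and~\eqref{eq.value.prox} is the bound conjectured in~\cite[Section 4.1]{Pena17}. By Fenchel duality, \eqref{eq.value.prox} is equivalent to
\[
f(\hat x)\le f(u)+\frac\mu2\|u-x_0\|^2\quad\text{for all }u\in\R^n,
\]
and likewise for~\eqref{eq.value}. For $\psi=0$, Algorithm~\ref{algo.prox} is itself a fixed-step method. Thus for each of the three bounds, and for all $k,\sigma,L$, {\em the constants $\mu$ attainable with and without $\psi$ are the same}.

\medskip

The theorems apply to the known optimal methods as follows. Let $\sigma=0$ and $\tau>1$. Suppose a bound $\phi(\hat x)-\phi(\bar x)\le\frac L{2\tau}\|x_0-\bar x\|^2$ has a proof in which the minimizer $\bar x$ enters only through the inequalities
\[
\phi(\bar x)\ge\phi(x_j)+\ip{\nabla\phi(x_j)}{\bar x-x_j}+\tfrac1{2L}\|\nabla\phi(x_j)\|^2 .
\]
Tight proofs of this kind exist under a nondegeneracy condition~\cite{GrimW26}. For any $u$, these inequalities remain true when $\bar x$ and $\phi(\bar x)$ are replaced with $u-\frac1L\nabla\phi(u)$ and $\phi(u)-\frac1{2L}\|\nabla\phi(u)\|^2$. Since $\frac1\tau\|a+b\|^2\le\frac1{\tau-1}\|a\|^2+\|b\|^2$, it follows that~\eqref{eq.value} holds with $\mu=L/(\tau-1)$.

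The proof for OGM in~\cite{KimF16} is of this kind with $\tau=\theta_k^2$. Here $\theta_0=1$, $2\theta_i=1+(1+4\theta_{i-1}^2)^{1/2}$ for $0<i<k$, and $2\theta_k=1+(1+8\theta_{k-1}^2)^{1/2}$. Hence Theorem~\ref{thm.value} gives the optimal composite rate $L\|x_0-\bar x\|^2/(2(\theta_k^2-1))$ of~\cite{JangDR23}. Similarly, Theorem~\ref{thm.dist} applied to ITEM gives the rate of~\cite{UpadBDT26}.

The proof in~\cite{KimF21} that OGM-G satisfies $\theta_k^2\|\nabla\phi(\hat x)\|^2\le2L(\phi(x_0)-\inf\phi)$ uses $\inf\phi$ only through the inequality $\inf\phi\le\phi(\hat x)-\frac1{2L}\|\nabla\phi(\hat x)\|^2$. Hence Theorem~\ref{thm.grad} yields a proximal method with
\[
\|\nabla\phi(\hat x)+s_k\|^2\le\frac{2L\,(f(x_0)-f(\hat x))}{\theta_k^2-1}.
\]
No instance of Algorithm~\ref{algo.prox} has a smaller constant, because OGM-G is minimax optimal among fixed-step methods~\cite{GrimJP26}.

\medskip

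The three theorems follow from a single lemma. Refer to their settings as Cases 1, 2, and 3. After translating and scaling, assume $x_0=0$ and $L=1+\sigma$. Then $h:=\phi-\frac\sigma2\|\cdot\|^2$ belongs to $\F_{0,1}$. Write both algorithms in terms of $g_j:=\nabla h(x_j)=\nabla\phi(x_j)-\sigma x_j$. This invertible triangular substitution preserves their form, the step-sizes $\gamma_i$, and the distinctness of the rows of $W$.

Put $m:=k+1$ in Cases 1 and 3, and $m:=k$ in Case 2. In Cases 1 and 2 the output is $\hat x=x_m=y_m$. In Case 3 it is $\hat x=x_k$; in that case also put $x_m=y_m:=\bar x$ and $s_m:=-\nabla\phi(\bar x)$. Thus $s_i\in\partial\psi(y_i)$ for $i=1,\dots,m$ in all cases.

A {\em circulation} on the nodes $0,\dots,m$ is an array $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for all $i$. A circulation $\lambda$ and weights $0<t_1\le\dots\le t_{m-1}$ are {\em admissible} if
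\begin{itemize}
\item in Case 1, $\sum_j\lambda_{mj}=1$ and $t_{m-1}\le1$;
\item in Case 2, $\lambda_{m0}\ge1$;
\item in Case 3, $\lambda_{kj}=\lambda_{jk}=0$ for all $j$.
\end{itemize}
Define
\[
\alpha_i:=\sum_j\lambda_{ij}(g_i-g_j),\qquad D:=\frac12\sum_{i,j}\lambda_{ij}\|g_i-g_j\|^2=\sum_{i=0}^m\ip{\alpha_i}{g_i},
\]
\[
\delta_i:=s_{i+1}-s_i,\qquad K:=\sum_{i=1}^{m-1}t_i\delta_i,\qquad P:=g_m+s_m.
\]
Let $J:=\alpha_m+K$ in Cases 1 and 3, and $J:=\alpha_m+K+g_0+s_m$ in Case 2. Finally, define
\[
\Phi(r):=\begin{cases}
-\frac12\|\alpha_m\|^2-\ip Pr-\frac\sigma2\|r\|^2-\frac1{2(\mu+\sigma)}\|P-J\|^2&\text{in Case 1,}\\[1mm]
-\frac12\|g_m-g_0\|^2-\ip Jr-\frac\sigma2\|r\|^2-\frac1{2\mu}\|P+\sigma r\|^2&\text{in Case 2,}\\[1mm]
\frac1\sigma\ip PJ+\frac\mu{2\sigma^2}\|P\|^2-\frac12\|r+\frac1\sigma P\|^2&\text{in Case 3,}
\end{cases}
\]
and
\begin{equation}\label{eq.T}
T(g,s):=D-\sum_{i=1}^{m-1}\ip{\alpha_i}{x_i}+\sum_{i=1}^{m-1}t_i\ip{\delta_i}{y_i}+\Phi(\hat x).
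\end{equation}
The points $x_i,y_i,\hat x$ in~\eqref{eq.T} are fixed linear combinations of the $g_j$ and $s_j$. Hence $T$ is a quadratic form in $g=(g_0,\dots,g_m)$ and $s=(s_1,\dots,s_m)$.

\begin{lemma}\label{the.lemma}
Under the hypothesis of Theorem~\ref{thm.value}, \ref{thm.grad}, or \ref{thm.dist}, there exist admissible $\lambda,t$ and an extension of the stated kind such that $T(g,s)\ge0$ for arbitrary vectors $g_j,s_j$.
\end{lemma}

\noindent
{\bf Proof of Theorems~\ref{thm.value}, \ref{thm.grad}, and \ref{thm.dist}.}
Let $A:=\sum_{i=1}^{m-1}\ip{\alpha_i}{x_i}-D$. Since $\lambda$ is a circulation and $x_0=0$,
\begin{equation}\label{eq.id3}
\sum_{i,j}\lambda_{ij}Q_{ij}=A+\ip{\alpha_m}{x_m}.
\end{equation}
In Case 1 put $z:=\sum_j\lambda_{mj}g_j=g_m-\alpha_m$. Removing the terms with $i=m$ by means of the second expression in~\eqref{eq.Q} gives
\begin{equation}\label{eq.id1}
\sum_{i<m}\sum_j\lambda_{ij}Q_{ij}=A+\ip{g_m}{x_m}+\tfrac12\|\alpha_m\|^2-h_m-\sum_j\lambda_{mj}\eta_j-\tfrac12\|z\|^2.
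\end{equation}
In Case 2, subtracting $Q_{m0}$ gives
\begin{equation}\label{eq.id2}
\sum_{i,j}\lambda_{ij}Q_{ij}-Q_{m0}=A+\ip{\alpha_m+g_0}{x_m}+\tfrac12\|g_m-g_0\|^2-h_m+h_0.
\end{equation}
The left-hand sides of \eqref{eq.id3}--\eqref{eq.id2} are nonnegative along any run of the algorithm.

For $1\le i\le m$, adding the subgradient inequalities for $\psi$ along the path $u,y_i,y_{i+1},\dots,y_m$ yields
\begin{equation}\label{eq.chain}
\psi(y_m)-\psi(u)\le\ip{s_m}{y_m-u}+\sum_{l=i}^{m-1}\ip{\delta_l}{u-y_l}.
\end{equation}
Put $t_0:=0$. In Case 1 also put $t_m:=1$, and add the inequalities~\eqref{eq.chain} with weights $t_i-t_{i-1}$ to get
\[
\psi(\hat x)-\psi(u)\le\ip{s_m}{\hat x}-\ip{s_m-K}u-\sum_{l<m}t_l\ip{\delta_l}{y_l}.
\]
The convexity of $h^*-\frac12\|\cdot\|^2$ gives $\sum_j\lambda_{mj}\eta_j+\frac12\|z\|^2\ge h^*(z)\ge\ip zu-h(u)$. Moreover $z+s_m-K=P-J$. Therefore~\eqref{eq.id1} implies
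\[
f(\hat x)-f(u)-\frac\mu2\|u\|^2\le-T-\frac{\|P-J+(\mu+\sigma)u\|^2}{2(\mu+\sigma)}\le0.
\]

In Cases 2 and 3, take $u=y_m$ in~\eqref{eq.chain} and add over $i<m$ with weights $t_i-t_{i-1}$ to get
\begin{equation}\label{eq.cycle}
0\le\ip K{y_m}-\sum_{l<m}t_l\ip{\delta_l}{y_l}.
\end{equation}
In Case 2, combining \eqref{eq.id2}, \eqref{eq.cycle}, and $\psi(\hat x)-\psi(0)\le\ip{s_m}{\hat x}$ gives
\[
f(\hat x)-f(0)+\frac1{2\mu}\|P+\sigma\hat x\|^2\le-T\le0,
\]
and $P+\sigma\hat x=\nabla\phi(\hat x)+s_k$. In Case 3 we have $P=-\sigma\bar x$, so \eqref{eq.id3} and \eqref{eq.cycle} give $\frac12\|\hat x-\bar x\|^2-\frac\mu2\|\bar x\|^2\le-T\le0$. \qed

\section{Proof of Lemma~\ref{the.lemma}}
\label{sec.proof}

The circulation is chosen first, then the weights, and then the coefficients of the extension.

\subsection{The circulation}

This subsection finds an admissible $\lambda$ such that $T(g,0)\ge0$ when the points are those of Algorithm~\ref{algo.smooth}.

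Let $I:=\{0,\dots,k\}$ in Cases 1 and 2, and $I:=\{0,\dots,k-1,m\}$ in Case 3. Consider arbitrary data $(g_i,h_i)_{i\in I}$. Let $x_1,\dots,x_k$ be given by the formulas of Algorithm~\ref{algo.smooth}, and in Case 3 let $x_m:=-g_m/\sigma$. Each $Q_{ij}$ is linear in the numbers $h_i$ and the Gram matrix of the $g_i$. In these variables the conditions $Q_{ij}\ge0$ for $i,j\in I$, together with positive semidefiniteness, define a convex cone $\mathcal K$.

Given data in $\mathcal K$, define $h$ by
\[
h^*(z):=\tfrac12\|z\|^2+\min\Big\{\sum_ja_j\eta_j:\ a\ge0,\ \sum_ja_j=1,\ \sum_ja_jg_j=z\Big\}.
\]
Then $h\in\F_{0,1}$. By~\eqref{eq.Q}, $h^*(g_i)=\ip{g_i}{x_i}-h_i$ and $x_i\in\partial h^*(g_i)$. Thus $h(x_i)=h_i$ and $\nabla h(x_i)=g_i$. The hypothesis applied to $\phi=h+\frac\sigma2\|\cdot\|^2$ now gives $E\le0$, where
\[
E:=\begin{cases}
h_k+\frac\sigma2\|x_k\|^2+\sum_ja_j\eta_j+\frac12\big(1+\frac1{\mu+\sigma}\big)\big\|\sum_ja_jg_j\big\|^2&\text{in Case 1,}\\[1mm]
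h_k+\frac\sigma2\|x_k\|^2-h_0+\frac1{2\mu}\|g_k+\sigma x_k\|^2&\text{in Case 2,}\\[1mm]
\frac12\|x_k-x_m\|^2-\frac\mu2\|x_m\|^2&\text{in Case 3.}
\end{cases}
\]
In Case 1 this holds for some $a$ in the simplex, because
\[
\min_u\left\{h(u)+\tfrac{\mu+\sigma}2\|u\|^2\right\}=-\min_z\left\{h^*(z)+\tfrac1{2(\mu+\sigma)}\|z\|^2\right\}.
\]
As $E$ is convex in $a$ and linear on $\mathcal K$, Sion's minimax theorem gives a single $a$ that works on all of $\mathcal K$. Fix this $a$.

The cone $\mathcal K$ contains data with linearly independent $g_i$. To see this, start from $h(x)=\frac14\|x\|^2+\ip ex$ on $\R^{k+1}$ with $e\ne0$. In Case 3 first record the minimizer $x_m\ne0$ of $\phi$ and the gradient $g_m=-\sigma x_m$. Then run the method. As long as the recorded gradients are independent, the next point differs from all recorded points, because the rows of $W$ are distinct. A small smooth perturbation of $h$ supported near that point makes its gradient independent of the recorded ones and keeps the Hessian eigenvalues in $(0,1)$.

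The constraints $Q_{ij}\ge0$ are therefore linear and hold at some positive definite Gram matrix. By~\cite[Theorem 28.2]{Rock70} there are $\lambda_{ij}\ge0$ such that $E+\sum_{i,j\in I}\lambda_{ij}Q_{ij}\le0$ for all data. The $h_i$ must cancel in this expression. Consequently $\lambda$ becomes an admissible circulation after the following additions:
\begin{itemize}
\item in Case 1, add the node $m$ with $x_m=x_k$, $\lambda_{km}=1$, and $\lambda_{mj}=a_j$;
\item in Case 2, add $1$ to $\lambda_{m0}$;
\item in Case 3, add $k$ as an isolated node.
\end{itemize}
By \eqref{eq.id3}--\eqref{eq.id2}, the above nonpositive expression equals $-T(g,0)$ in Cases 2 and 3. It equals $-T(g,0)+\frac12\|g_k-g_m\|^2$ in Case 1. Hence
\begin{equation}\label{eq.base}
T(g,0)\ge0\quad\text{for all }g.
\end{equation}

A quadratic form with scalar coefficients is nonnegative on vectors if it is nonnegative on scalars. From now on all $g_i$ and $s_i$ are therefore scalars.

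Let $S$ be the connected component of $m$ in the undirected graph with edges $\{ij:\lambda_{ij}>0\}$. Then $0\in S$. This is clear in Case 2. In the other cases let $Z$ be the space of vectors that are constant on each component and zero on $S$. For $d\in Z$, the value $T(d,0)$ is $-\frac\sigma2\hat x(d)^2$ in Case 1 and $-\frac12\hat x(d)^2$ in Case 3. By~\eqref{eq.base} this value is zero, and so $T(g+d,0)=T(g,0)$ for all $g$. In both cases it follows that
\[
\sum_{i<m}\alpha_i(g)\,x_i(d)+g_m\,\hat x(d)=0\quad\text{for all }g.
\]
Taking $g$ constant gives $\hat x(d)=0$. Taking $g=(x_0(d),\dots,x_{m-1}(d),0)$ gives $D(g)=0$, so this vector also lies in $Z$.

Suppose that $i<k$ and that the nodes $0,\dots,i-1$ lie in distinct components other than $S$. Then $d_0,\dots,d_{i-1}$ are arbitrary. If $i$ were in $S$, or in the component of some $j<i$, row $i$ of $W$ would equal row $0$ or row $j$. By induction, $0\notin S$ would make $d_0,\dots,d_{k-1}$ arbitrary. Then $\hat x(d)=0$ would force row $k$ to equal row $0$, a contradiction.

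\subsection{The weights}

Replacing every $g_i$ by $g_i+s_1$ and every $s_i$ by $s_i-s_1$ does not change $\alpha_i,\delta_i,D$, or $\Phi$. It thus suffices to define the points as linear functions on the subspace $s_1=0$, and to extend them by this substitution. Assume $s_1=0$.

Introduce one more scalar variable $r$, and put
\[
\hat T(g,s,r):=D-\sum_{i=1}^{m-1}\alpha_ix_i+\sum_{i=1}^{m-1}t_i\delta_iy_i+\Phi(r)+\Phi'(r)(\hat x-r).
\]
This form is affine in the points, and $T=\min_r\hat T$ because $\Phi$ is concave. Let $\hat T_0$ be the form obtained from the provisional choice in which $x_i$ and $\hat x$ are as in Algorithm~\ref{algo.smooth} and $y_1=\dots=y_{m-1}=0$. By~\eqref{eq.base}, $\hat T_0\ge0$ when $s=0$.

For $1\le i<m$ let $U_i$ be the subspace defined by
\begin{equation}\label{eq.U}
g_l=0\ \ (l<i),\qquad s_l=0\ \ (l\le i),\qquad\alpha_l=\delta_l=0\ \ (i<l<m),\qquad\Phi'(r)=0.
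\end{equation}
For $i=k$ in Case 3, omit the last condition.

\begin{lemma}\label{lem.local}
There are admissible weights such that, for each $i$, the form $\hat T_0$ is nonnegative on $U_i$ and positive at the points of $U_i$ with $\delta_i\ne0$.
\end{lemma}

\begin{proof}
Write $p:=g_m$ and $q:=\alpha_m$. The exceptional index $i=k$ of Case 3 is treated in Step 4. For every other index $\hat T_0=D+\max_r\Phi(r)$ on $U_i$, since $x_l=0$ there for $l\le i$. Setting $g$ to zero outside $S$ preserves~\eqref{eq.U} and $\Phi$ and does not increase $D$. So assume that $g$ is supported on $S$.

\medskip\noindent
{\em Step 1: eliminating nodes.} Restrict the matrix of $g\mapsto\alpha$ to $S\setminus\{0\}$. It has nonpositive off-diagonal entries and nonnegative row and column sums. Its quadratic form $D$ is positive definite because $0\in S$. Principal submatrices and Schur complements inherit these properties, and neither operation decreases a row sum.

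For $0\le j<m$, keep the nodes greater than $j$ and eliminate all of them except $m$. Call the resulting Schur complement $c_j>0$. It is the effective conductance between $m$ and $\{0,\dots,j\}$.

If $i\in S$, eliminating the nodes strictly between $i$ and $m$ shows that on $U_i$
\[
\alpha_i=dg_i-bp,\qquad q=c_ip-b'g_i,\qquad D=\alpha_ig_i+pq.
\]
Here $d>0$, $0\le b,b'\le\min\{d,c_i\}$, and $c_{i-1}=c_i-bb'/d$. If $i\notin S$, then $c_{i-1}=c_i$, $q=c_ip$, and $D=pq$. Thus $c_0\le\dots\le c_{m-1}$. In Case 1, $c_{m-1}\le\sum_j\lambda_{mj}=1$. In Case 2 the row sum at $m$ is at least $\lambda_{m0}$, so all $c_j\ge1$ and $c_i\ge1+b'$.

Put $c:=c_{i-1}$ and $c':=c_i$. Call $i$ {\em regular} if $i\in S$ and $b'>0$. In that event $(p,q)$ are free coordinates for $g$, with $q-c'p=-b'g_i$ and $q-cp=-b'\alpha_i/d$. Hence, with $w:=2d/b'^2$,
\begin{equation}\label{eq.reg}
2D=2pq+w(q-cp)(q-c'p),\qquad wc'\ge2,\qquad w(c'-c)^2\le2c'.
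\end{equation}
If $i$ is not regular, then
\begin{equation}\label{eq.sing}
c=c',\qquad q=cp,\qquad2D\ge\tfrac32pq,
\end{equation}
where for $i\in S$ the inequality follows from $dg_i^2-bpg_i\ge-\frac{b^2}{4d}p^2\ge-\frac c4p^2$.

\medskip\noindent
{\em Step 2: a common form for the three cases.} Write $t:=t_i$ and $\delta:=\delta_i$. Let $\epsilon:=1$ in Cases 1 and 2, and $\epsilon:=0$ in Case 3. In Cases 1 and 3 we have $P=p+\delta$ and $J=q+t\delta$ on $U_i$. For $\sigma>0$, maximizing $\Phi$ gives
\begin{equation}\label{eq.local}
2\hat T_0=2D-\epsilon q^2+\frac{\mu P^2+\sigma(2PJ-\epsilon J^2)}{\sigma(\sigma+\epsilon\mu)}.
\end{equation}

In Case 2 we have $P=p+\delta$ and $J=q+(1+t_i)\delta$. Maximizing $\Phi$ gives~\eqref{eq.local} with $p,q$ interchanged and $P,J$ interchanged. In this case, therefore, interchange these names and redefine
\[
t:=\frac1{1+t_i},\qquad\delta:=(1+t_i)\delta_i,\qquad c:=\frac1{c_i},\qquad c':=\frac1{c_{i-1}}.
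\]
Both~\eqref{eq.reg} and~\eqref{eq.sing} remain true, with $w$ multiplied by $c_{i-1}c_i$. In all three cases~\eqref{eq.local} now holds, with $0<c\le c'$ and $\epsilon c'\le1$.

For $0\le t\le c'$ define
\[
\nu(x):=\mu+\sigma t+\sigma(1-\epsilon t)x,\qquad
B_t:=2D-\epsilon q^2-\frac{(q-tp)^2}{\nu(t)},\qquad
\delta_*:=-\frac{(\mu+\sigma t)p+\sigma(1-\epsilon t)q}{\nu(t)}.
\]
The function $\nu$ is affine, nondecreasing, and at least $\mu$ on $[0,\infty)$. Completing the square in~\eqref{eq.local} gives
\[
2\hat T_0=B_t+\frac{\nu(t)}{\sigma(\sigma+\epsilon\mu)}(\delta-\delta_*)^2.
\]
For $\sigma=0$, the condition $\Phi'(r)=0$ forces $\delta=\delta_*=-p$, and then $2\hat T_0=B_t$. In either event it suffices to choose $t$ so that
\begin{equation}\label{eq.to.show}
B_t\ge0,\quad\text{with equality only if }\delta_*=0.
\end{equation}
Furthermore, any $g$ with $\delta_*=0$ gives a point of $U_i$ with $s=0$ and $2\hat T_0=B_t$. Hence~\eqref{eq.base} implies
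\begin{equation}\label{eq.known}
B_t\ge0\quad\text{whenever }\delta_*=0.
\end{equation}

\medskip\noindent
{\em Step 3: choosing one weight.} We show that~\eqref{eq.to.show} holds for
\begin{equation}\label{eq.t}
t=\max\left\{0,\ M-\frac\mu L(1-\epsilon M)\right\}\quad\text{with some }M\in[c,c'].
\end{equation}

If $i$ is not regular, take $M=c$. Then $(c-t)^2\le c\mu(1-\epsilon c)$, so~\eqref{eq.sing} gives $B_t\ge\frac c2p^2$. This implies~\eqref{eq.to.show}.

If $i$ is regular, define the following continuous functions of $t\in[0,c']$:
\[
\rho:=\frac{\nu(c)}{\nu(c)+\nu(c')},\qquad M:=(1-\rho)c+\rho c',\qquad G(t):=L(M-t)-\mu(1-\epsilon M).
\]
Since $G(c')\le0$, either $G(0)\le0$ or $G$ has a positive root.

Suppose first that $G(0)\le0$, and take $t=0$. Then~\eqref{eq.t} holds. Let $\bar c:=(c+c')/2$. We have $M\ge\mu\bar c/(\mu+\sigma\bar c)$, and hence
\[
\frac1{\bar c}\ge\frac1M-\frac\sigma\mu\ge\frac{L-\sigma}\mu+\epsilon=\frac1\mu+\epsilon.
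\]
Therefore
\[
B_0\ge2D-\frac{q^2}{\bar c}=\left(w-\frac1{\bar c}\right)(q-\bar cp)^2+\left(\bar c-\frac{w(c'-c)^2}4\right)p^2.
\]
This form is positive definite by~\eqref{eq.reg}, because $\bar c>c'/2$.

Suppose next that $G(t)=0$ with $t>0$. Again~\eqref{eq.t} holds. Consider the vectors
\[
v:=(1,M),\qquad v':=(-\sigma(1-\epsilon t),\ \mu+\sigma t)
\]
in the $(p,q)$-plane. The linear form $q-xp$ takes the value $\nu(x)$ at $v'$, so $v,v'$ is a basis. The equation $G(t)=0$ can be written as
\begin{equation}\label{eq.root}
(1-\epsilon M)\nu(0)-\sigma(1-\epsilon t)M=M-t.
\end{equation}
By~\eqref{eq.reg}, the symmetric bilinear form of $B_t$ satisfies
\[
B_t(v,v')=(1-\epsilon M)\nu(0)-\sigma(1-\epsilon t)M+\frac w2\big[(M-c)\nu(c')+(M-c')\nu(c)\big]-(M-t).
\]
The bracket vanishes by the definition of $M$. So $B_t(v,v')=0$ by~\eqref{eq.root}. Also $\delta_*=0$ at $v'$, so $B_t(v')\ge0$ by~\eqref{eq.known}. To prove~\eqref{eq.to.show} it remains to show $B_t(v)>0$.

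Since $\nu(M)=2(1-\rho)\nu(c)$ and $\rho c'<M$, it follows from~\eqref{eq.reg} that
\[
w(M-c)(c'-M)\le2(1-\rho)\rho c'<M\frac{\nu(M)}{\nu(c)}\le M\frac{\nu(M)}{\nu(0)}.
\]
Using~\eqref{eq.root} and $0\le M-t\le M$, we get
\[
B_t(v)>M\left(2-\epsilon M-\frac{\nu(M)}{\nu(0)}\right)-\frac{(M-t)^2}{\nu(t)}=(M-t)\left(\frac M{\nu(0)}-\frac{M-t}{\nu(t)}\right)\ge0.
\]

\medskip\noindent
{\em Step 4: ordering the weights.} In Cases 1 and 3 the number $M$ for index $i$ lies in $[c_{i-1},c_i]$. So the values~\eqref{eq.t} are nondecreasing in $i$ and at most $c_i$. In Case 2 the number $M$ lies in $[1/c_i,1/c_{i-1}]$. So the values~\eqref{eq.t} are nonincreasing in $i$ and at most $1$.

When $t=0$ or $i$ is not regular, Step 3 bounds $B_t$ below by a positive multiple of $p^2+q^2$. For these indices~\eqref{eq.to.show} persists under small changes of $t$. Replace all values $t=0$ by one small positive number. In Case 2, also replace all values $t=1$ by one number slightly below $1$. This is allowed because a regular index has $c_i>1$, and hence $t\le M<1$. The resulting weights $t_i$ are positive and nondecreasing, and in Case 1 they are at most $1$.

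Finally, for $i=k$ in Case 3 take $t_k:=(1+2\sigma)c_k\ge t_{k-1}$. On $U_k$ we have $\hat x=0$, $D=c_k(P-\delta_k)^2$, and $J=c_kP+2\sigma c_k\delta_k$. Thus
\[
\hat T_0=c_k\delta_k^2+\frac{r^2}2+\left(c_k+\frac{c_k}\sigma+\frac{\mu-1}{2\sigma^2}\right)P^2.
\]
The last coefficient is nonnegative by~\eqref{eq.base}, as one sees by taking $\delta_k=r=0$.
\end{proof}

\subsection{The extension}

Let $v_i$ minimize $\hat T_0$ over $\{\xi\in U_i:\delta_i(\xi)=1\}$. This set is nonempty by Steps 1 and 2 above. By Lemma~\ref{lem.local} the minimum is attained and $\hat T_0(v_i)>0$. Optimality gives $\hat T_0(v_i,\xi)=0$ for all $\xi\in U_i$ with $\delta_i(\xi)=0$.

The form $\delta_l$ vanishes on $U_i$ for $l\ne i$. Hence the vector $\Pi\xi:=\xi-\sum_i\delta_i(\xi)v_i$ has $s=0$ for every $\xi=(g,s,r)$. Expanding gives
\begin{equation}\label{eq.split}
\hat T_0(\xi)=\hat T_0(\Pi\xi)+\sum_i\hat T_0(v_i)\,\delta_i(\xi)^2+\sum_i\delta_i(\xi)\,\omega_i(\xi),
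\end{equation}
where $\omega_i(\xi):=2\hat T_0(v_i,\Pi\xi)+\sum_{l\ne i}\delta_l(\xi)\hat T_0(v_i,v_l)$.

The linear form $\omega_i$ vanishes on $U_i$. It is therefore a linear combination of the forms that define $U_i$ in~\eqref{eq.U}. Each of the resulting terms of $\delta_i\omega_i$ can be cancelled by changing one point:
\begin{itemize}
\item for $\delta_ig_l$ with $l<i$, or $\delta_is_l$ with $l\le i$, add a multiple of $g_l$ or $s_l$ to $y_i$;
\item for $\delta_i\alpha_l$ with $i<l<m$, add a multiple of $\delta_i$ to $x_l$;
\item for $\delta_i\delta_l$ with $i<l<m$, add a multiple of $\delta_i$ to $y_l$;
\item for $\delta_i\Phi'(r)$, add a multiple of $\delta_i$ to $\hat x$.
\end{itemize}
The first and third changes are possible because the weights are positive. In Case 3 the form $\alpha_k$ is zero and is not used.

After these changes, $x_l$ and $y_l$ depend only on $g_j$ with $j<\min\{l,k\}$ and on $s_1,\dots,s_l$. In Case 3 the output does not involve the unknown $s_m$, because $\Phi'(r)$ was omitted from the definition of $U_k$. When $s=0$, the points $x_l$ and $\hat x$ are still those of Algorithm~\ref{algo.smooth}. The new form $\hat T$ is~\eqref{eq.split} without its last sum. By~\eqref{eq.base},
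\begin{equation}\label{eq.final}
T(g,s)\ge\sum_i\hat T_0(v_i)\,\delta_i^2.
\end{equation}
The substitution $(g_j,s_j)\mapsto(g_j+s_1,s_j-s_1)$ extends all of this to arbitrary $s_1$.

To realize these formulas as Algorithm~\ref{algo.prox}, write $y_i=u_i-\gamma_is_i$, where $u_i$ does not involve $s_i$. We must check that $\gamma_i>0$.

For $i<m$, evaluate~\eqref{eq.final} at $g=0$ and $s=(0,\dots,0,1,\kappa,\dots,\kappa)$, with the $1$ in position $i$ and $\kappa<1$. This gives
\[
t_i(1-\kappa)\gamma_i+\Phi(\hat x)>0.
\]
In Cases 1 and 3 take $\kappa=0$, so that $P=0$. In Case 2 take $\kappa=(t_i-t_{i-1})/(1+t_i)$, so that $J=0$. In all cases $\Phi\le0$, and hence $\gamma_i>0$.

For $i=m$ in Cases 1 and 2, take $g=0$ and $s=(0,\dots,0,1)$. Then $T=\Phi(-\gamma_m)$. In Case 1, $T>0$ and $\Phi(r)\le0$ for $r\ge0$. In Case 2, $T\ge0$ and $\Phi(r)<0$ for $r\ge0$. Thus $\gamma_m>0$, and Lemma~\ref{the.lemma} is proved. \qed

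\section{Potential extensions}

The following questions are not settled here.

\subsection{Other problem classes}

The weights in Lemma~\ref{lem.local} can be ordered because the same multipliers $\lambda_{ij}$ appear in both $\alpha$ and $D$. This is a feature of smooth functions. For a Lipschitz function $\phi$, convexity and the bounds on subgradients carry independent multipliers. The argument therefore does not cover general subgradient methods. Nor does it cover methods whose coefficients adapt to the observed gradients.

\subsection{Cheaper extensions}

The extension depends on the horizon $k$ and may store all previous $g_j$ and $s_j$. It would be useful to know when a method with a short recurrence has a lossless extension with a short recurrence. Theorem~\ref{thm.value} also uses one more proximal step than gradient evaluations, and it is open whether that step can always be removed.

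\begin{thebibliography}{99}

\bibitem{BeckT09}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
{\em SIAM J. Imaging Sci.}, 2, 2009.

\bibitem{BokA25}
J.~Bok and J.~M. Altschuler.
Optimized methods for composite optimization: a reduction perspective.
arXiv:2506.23756, 2025.

\bibitem{Dror17}
Y.~Drori.
The exact information-based complexity of smooth convex minimization.
{\em J. Complexity}, 39, 2017.

\bibitem{DrorT20}
Y.~Drori and A.~B. Taylor.
Efficient first-order methods for convex minimization: a constructive approach.
{\em Math. Program.}, 184, 2020.

\bibitem{DrorT14}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
{\em Math. Program.}, 145, 2014.

\bibitem{GrimJP26}
B.~Grimmer, S.~Jo, and C.~Park.
On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization.
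arXiv:2609.07671, 2026.

\bibitem{GrimW26}
B.~Grimmer and A.~L. Wang.
Implicit primal-dual guarantees in unconstrained first-order minimization.
arXiv:2607.20875, 2026.

\bibitem{GronJSW84}
R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz.
Positive definite completions of partial Hermitian matrices.
{\em Linear Algebra Appl.}, 58, 1984.

\bibitem{GutmP19}
D.~H. Gutman and J.~Pe\~na.
Convergence rates of proximal gradient methods via the convex conjugate.
{\em SIAM J. Optim.}, 29, 2019.

\bibitem{JangDR23}
U.~Jang, S.~Das Gupta, and E.~K. Ryu.
Computer-assisted design of accelerated composite optimization methods: OptISTA.
arXiv:2305.15704, 2023.

\bibitem{KimF16}
D.~Kim and J.~A. Fessler.
Optimized first-order methods for smooth convex minimization.
{\em Math. Program.}, 159, 2016.

\bibitem{KimF21}
D.~Kim and J.~A. Fessler.
Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions.
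{\em J. Optim. Theory Appl.}, 188, 2021.

\bibitem{Nest83}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
{\em Soviet Math. Dokl.}, 27, 1983.

\bibitem{Pena17}
J.~Pe\~na.
Convergence of first-order methods via the convex conjugate.
{\em Oper. Res. Lett.}, 45, 2017.

\bibitem{Rock70}
R.~T. Rockafellar.
{\em Convex Analysis}.
Princeton University Press, 1970.

\bibitem{TaylD23}
A.~B. Taylor and Y.~Drori.
An optimal gradient method for smooth strongly convex minimization.
{\em Math. Program.}, 199, 2023.

\bibitem{TaylHG17}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
{\em Math. Program.}, 161, 2017.

\bibitem{UpadBDT26}
M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor.
An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit.
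arXiv:2605.22929, 2026.

\end{thebibliography}

\end{document}
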